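# De-biasing the LASSO for a fixed signal under subsampled Walsh–Hadamard and cosine measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replica theory gives a simple recipe for de-biasing the LASSO when the measurement matrix is rotationally invariant. The same recipe has been proposed for randomly subsampled fast transforms, where a fixed signal need not be in generic position. We determine when it is valid, with the numbers of measurements and of non-zero components both proportional to the dimension. For Walsh–Hadamard measurements, we prove that the LASSO decouples into scalar Gaussian channels for every bounded deterministic signal whose signs are balanced. The support and the magnitudes are arbitrary. In general the channels vary from site to site and differ from the rotationally invariant prediction. The usual confidence intervals are valid if and only if the support of the LASSO solution has no large non-constant Fourier coefficient. For cosine measurements, we prove their validity under a deterministic uniformity condition on the signal. No ridge term or restricted isometry property is assumed.

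## 1. Introduction

Large compressed sensing systems rarely use a Gaussian or Haar-distributed matrix. They apply a fast orthogonal transform and record a random part of its output. Error bars for such systems should hold for the signal actually being measured, with only the sampling and the noise treated as random.

Specifically, let $U$ be the $N\times N$ orthogonal Walsh–Hadamard or discrete cosine transform (DCT-II) matrix, and consider
$$
y=\operatorname{diag}(b)(Ux_0+\xi),\qquad A=\operatorname{diag}(b)U. \tag{1}
$$
The mask $b$ has independent Bernoulli$(\gamma)$ entries, the noise $\xi\sim\mathcal N(0,\sigma^2I)$ is independent of $b$, and $x_0$ is deterministic. The LASSO estimator is
$$
\hat x\in\arg\min_x\Big[\tfrac12\|y-Ax\|^2+\lambda\|x\|_1\Big]. \tag{2}
$$
Write $r=y-A\hat x$, $s=A^\top r$, $S=\{j:\hat x_j\ne0\}$ and $\hat\varrho=|S|/N$.

Takahashi and Kabashima [1] de-biased (2) for rotationally invariant matrices, using the replica method and the adaptive Thouless–Anderson–Palmer (TAP) approach [2]. For orthonormal rows, their prediction is that
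$$
\hat z_j=\frac{\hat Q(\hat x_j-x_{0j})+s_j}{\sqrt{\hat v}},\qquad
\hat Q=\frac{\gamma-\hat\varrho}{1-\hat\varrho},\qquad
\hat v=\frac{(1-\gamma)\|r\|^2}{N(1-\hat\varrho)^2}+\sigma^2\hat Q^2 \tag{3}
$$
is standard normal. This gives confidence intervals centred at $\hat x_j+s_j/\hat Q$. They confirmed the prediction numerically for the random DCT ensemble, with a signal drawn once from an i.i.d. law.

In (1), however, the columns have no randomness of their own, and signals with periodic support are known to behave atypically [3]. It is therefore unclear whether the LASSO still reduces to Gaussian scalar problems, and for which signals (3) is correct.

We answer both questions for Walsh–Hadamard measurements of balanced signals. The reduction always holds, but its Onsager coefficient and variance depend on the site. The single pair $(\hat Q,\hat v)$ is correct exactly when
$$
\|U(1_S-\hat\varrho)\|_\infty/\sqrt N\to0 ,
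$$
a quantity computed from the LASSO solution by one fast transform. Random sign flips do not ensure this condition. For the DCT, we prove (3) for an explicit class of deterministic signals.

Section 2 fixes the setting and discusses earlier work. Section 3 states the results, and section 4 proves them. Section 5 is a summary. Three technical arguments are given in the appendices.

## 2. Problem Setting

### 2.1. Model specification

We fix $\gamma\in(0,1)$ and $\sigma,\lambda,K>0$, assume $\|x_0\|_\infty\le K$, and let $N\to\infty$. The estimator $\hat x$ is any minimizer chosen measurably from $(A,y)$.

We write $U=H\otimes V$ and $N=mn$, where $H$ is the orthogonal Walsh–Hadamard matrix of fixed size $m$. In the Walsh–Hadamard case, $V$ is the same transform in size $n$. In the DCT case, $m=1$ and $V=U$. The coordinates $j=(\alpha,i)$ fall into $m$ *classes*, indexed by $\alpha$. The rows $\kappa=(a,k)$ fall into $n$ *blocks*, indexed by $k$. After a change of basis in $\mathbb F_2^{\log_2N}$, the classes can be the cosets of any subgroup of index $m$.

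We use three properties of $V$:
$$
V_{ki}^2\le\frac2n,\qquad
\Big\|\Big(V_{ki}^2-\frac1n\Big)_{k,i}\Big\|_{\rm op}\le\frac C{\sqrt n},\qquad
\max_{k,l}|(V\operatorname{diag}(g)V^\top)_{kl}|\le\frac{C\|Vg\|_\infty}{\sqrt n}. \tag{4}
$$
They follow from the product formulas for characters and cosines.

Call $g\in\mathbb R^n$ *uniform* if $\|Vg\|_\infty=o(\sqrt n)$. For vectors in $\mathbb R^N$, use $U$ and $N$ instead. We consider two kinds of signals.

- The signal is **balanced** if $\varphi(x_0)$, evaluated entrywise, is uniform for every odd continuous $\varphi$.
- The signal is **regular** if each class has a symmetric law $\pi_\alpha$ such that $(\varphi(x_{0,\alpha i})-\int\varphi\,d\pi_\alpha)_i$ is uniform for every continuous $\varphi$.

Balance excludes signals with a dominant frequency, for which the sampling of a single row can change the whole solution. It places no restriction on the support or the magnitudes: any bounded signal becomes balanced almost surely when its signs are chosen independently and fairly.

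Regularity is stronger. With $m=1$, it holds for almost every bounded symmetric i.i.d. sequence. By Weyl's inequality, it also holds for explicit sparse sequences such as a soft-thresholding of $\sin(2\pi\sqrt2\,j^2)$.

### 2.2. De-biasing and uncertainty estimation for a fixed signal

A random vector $z\in\mathbb R^N$ is *asymptotically normal* if
$$
\max_{J\ne\emptyset}\ \frac{|J|}N\,\mathbb E\,d_{\rm BL}\Big(\frac1{|J|}\sum_{j\in J}\delta_{z_j},\ \mathcal N(0,1)\Big)\to0. \tag{5}
$$
Here $J$ ranges over deterministic sets of coordinates, and $d_{\rm BL}$ is the bounded Lipschitz distance. For $\hat z$, this means that the intervals have the correct empirical coverage on every set of positive density. It implies correct coverage probabilities at all but $o(N)$ coordinates.

The LASSO *decouples* with parameters $(Q_j,v_j)$ if
$$
z_j=\frac{Q_j(\hat x_j-x_{0j})+s_j}{\sqrt{v_j}}
$$
is asymptotically normal. With $\operatorname{ST}(h)=\operatorname{sgn}(h)(|h|-\lambda)_+$, the optimality conditions of (2) give
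$$
\hat x_j=\operatorname{ST}(Q_jx_{0j}+\sqrt{v_j}z_j)/Q_j .
$$
Decoupling therefore specifies the limiting law of the LASSO itself.

Results of this type are known for Gaussian designs [4–6] and for rotationally invariant designs [7]. The closest work on structured matrices is the universality theorem of Dudeja, Sen and Lu [8]. It assumes an i.i.d. signal and random column signs, and its statement about the estimator requires strong convexity. A recent preprint [9] treats the Gaussian threshold of noiseless basis pursuit for subsampled transforms. For fixed signals, Hoppe et al. [10] construct confidence intervals when the number of measurements exceeds the sparsity by logarithmic factors. Gaussian errors with non-constant variance have been observed numerically in Fourier imaging [11]. We treat fixed signals at proportional sparsity, including those for which universality is false.

## 3. An Adaptive TAP Description

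### 3.1. Self-consistent equations and their implications

We identify vectors indexed by classes with diagonal $m\times m$ matrices. A bar denotes the average over classes. The unknowns are $Q_\alpha,v_\alpha>0$, and they are determined by matching two finite-dimensional models.

In the *column model* for class $\alpha$, take independent $x\sim\pi_\alpha$ and $u\sim\mathcal N(0,v_\alpha)$, and set
$$
h=Q_\alpha x+u,\qquad e=\operatorname{ST}(h)/Q_\alpha-x,\qquad s=u-Q_\alpha e.
$$
Thus $s$ is $h$ clipped to $[-\lambda,\lambda]$. Define
$$
\varrho_\alpha=\mathbb P(|h|>\lambda),\quad
\chi_\alpha=\frac{\varrho_\alpha}{Q_\alpha},\quad
L_\alpha=\frac1{\chi_\alpha}-Q_\alpha,\quad
f_\alpha(x,u)=\frac e{\chi_\alpha}-u,\quad
\mathcal E_\alpha=\mathbb Ef_\alpha^2. \tag{6}
$$
Then $\mathbb E\,\partial_uf_\alpha=0$ and $\mathbb E(\partial_uf_\alpha)^2=L_\alpha/Q_\alpha$.

For the *row model*, let $H_a^\top$ be the rows of $H$ and let the $b_a$ be independent Bernoulli$(\gamma)$ variables. Set
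$$
P=\sum_ab_aH_aH_a^\top,\qquad G=(L+P)^{-1},\qquad T=\chi^{-1}G-I,\qquad B=\chi^{-1}GP.
$$
Conjugation by $\operatorname{diag}(\sqrt mH_a)$ preserves the law of the projection $P$. Hence $\mathbb EG$ is diagonal, and distinct entries in a row of $T$ are orthogonal in $L^2$. The equations are
$$
\mathbb EG=\chi,\qquad
v_\alpha=\sum_{\alpha'}\mathbb E[T_{\alpha\alpha'}^2]\,\mathcal E_{\alpha'}+\sigma^2\,\mathbb E(BB^\top)_{\alpha\alpha}. \tag{7}
$$

To interpret them, take $f\sim\mathcal N(0,\mathcal E)$ and $\xi\sim\mathcal N(0,\sigma^2I_m)$, independent of each other and of $P$. Put
$$
e=G(f+P\xi),\qquad u=Tf+B\xi,\qquad s=P(\xi-e).
$$
Both models then satisfy, in each class,
$$
e=\chi(u+f),\qquad s=\chi(Lu-Qf),\qquad \mathbb E[uf]=0. \tag{8}
$$
Equations (7) say that their second moments agree.

We also record two facts valid for any positive diagonal $L$, with $\chi=\mathbb EG$ and $Q=\chi^{-1}-L$:
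$$
\mathbb E(GP)_{\alpha\alpha}=\chi_\alpha Q_\alpha,\qquad
\mathbb E(GPG)_{\alpha\alpha}\ge\chi_\alpha^2Q_\alpha^2. \tag{9}
$$
The first follows from $GP=I-GL$, and the second from $(GPG)_{\alpha\alpha}\ge(GP)_{\alpha\alpha}^2$.

**Lemma 1.** *For any laws $\pi_\alpha$ on $[-K,K]$, equations (7) have a solution. Every solution satisfies*
$$
c\le Q_\alpha,\ v_\alpha,\ L_\alpha,\ \chi_\alpha\le C,\qquad Q_\alpha\le\gamma,\qquad \mathcal E_\alpha\le C.
$$
*The positive constants depend only on $\sigma,\lambda,K$ and, locally uniformly, on $\gamma$. They do not depend on $m$.*

The proof is in Appendix A.

**Theorem 1.** *Let $x_0$ be regular. Then (7) has a unique solution, and the LASSO decouples with parameters $(Q_\alpha,v_\alpha)$ on class $\alpha$. The fraction of non-zero components in that class tends to $\varrho_\alpha$ in probability. If $m=1$, then $\hat z$ is asymptotically normal, both for the DCT and for the Walsh–Hadamard transform.*

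The last assertion follows from the others. For $m=1$, equations (7) read
$$
Q=\frac{\gamma-\varrho}{1-\varrho},\qquad
v=\frac{(1-\gamma)\varrho^2}{\gamma(1-\varrho)^2}\mathcal E+\frac{\sigma^2Q^2}\gamma. \tag{10}
$$
By (8), $\mathbb Es^2=(1-\varrho)^2v+\varrho^2\mathcal E$. Eliminating $\mathcal E$ and using $\|s\|=\|r\|$ gives (3).

### 3.2. Arbitrary supports and the range of validity of the replica formula

**Theorem 2.** *Let $U$ be the Walsh–Hadamard matrix and let $x_0$ be balanced. Then the LASSO decouples with deterministic parameters $Q_j,v_j\in[c,C]$.*

The parameters are obtained by solving (7) for regular approximations of $x_0$.

**Theorem 3.** *Under the assumptions of Theorem 2, the vector $\hat z$ in (3) is asymptotically normal if and only if*
$$
\|U(1_S-\hat\varrho)\|_\infty/\sqrt N\to0\quad\text{in probability}. \tag{11}
$$

**Corollary.** *Let $x_0$ be regular with $m=2$, $\pi_1\ne\delta_0$ and $\pi_2=\delta_0$. Then $\hat z$ is not asymptotically normal, for any $\gamma\in(0,1)$ and $\sigma,\lambda>0$.*

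For example, (3) fails for a bounded symmetric i.i.d. sparse signal confined to the first half of the coordinates.

### 3.3. Construction of the corrected intervals

When $x_0$ is regular and its classes are known, the parameters can be estimated from one LASSO fit.

1. Compute the fraction $\hat\varrho_\alpha$ of non-zero components in each class.
2. Solve $L_\alpha\mathbb E[(L+P)^{-1}]_{\alpha\alpha}=1-\hat\varrho_\alpha$, and set $Q_\alpha=L_\alpha\hat\varrho_\alpha/(1-\hat\varrho_\alpha)$.
3. Let $w_\alpha$ be the average of $(Vs_{\alpha\cdot})_k^2$ over the fully observed blocks. Set $\mathcal E_\alpha=(1+L_\alpha)^2w_\alpha-\sigma^2L_\alpha^2$.
4. Compute $v_\alpha$ from (7). Use $\hat x_j+s_j/Q_\alpha$ as the estimate and $\sqrt{v_\alpha}/Q_\alpha$ as its standard error.

The parameter estimates are consistent, as shown at the end of section 4.

## 4. Proofs

We first construct an approximate solution with Gaussian local fields. Its form is that of orthogonal or vector approximate message passing [12], and the contraction argument follows the pattern of [13]. Since there is no rotational invariance, Gaussianity is proved by integration by parts, in the spirit of [5, 14]. We then show that every exact minimizer is close to the approximate solution.

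### 4.1. Gaussian fields generated by independent blocks

Let $\omega_1,\dots,\omega_n$ be independent, each consisting of a fixed number of independent Bernoulli and standard Gaussian variables. Write $\mathbb E_k$ for integration over $\omega_k$ and $D_k=1-\mathbb E_k$. For a scalar random variable, $\|\cdot\|_q$ is its $L^q$ norm.

Expand random variables in products of centred Bernoulli variables and Hermite polynomials. Let $X^{\le d}$ be the part of degree at most $d$. The squared norm weighted by degree is
$$
\mathcal D(X)=\sum_b\mathbb E\operatorname{Var}_bX+\mathbb E\|\nabla X\|^2,
$$
where the sum is over the Bernoulli variables and the gradient is in the Gaussian ones.

An array $F=(F_k)_{k\le n}$ is *tame* if $\sum_k(\mathbb EF_k^2+\mathcal D(F_k))=O(n)$. In that case
$$
\mathbb E\|F-F^{\le d}\|^2=O(n/d). \tag{12}
$$
Tameness is preserved by deterministic orthogonal maps, by uniformly Lipschitz entrywise maps bounded at zero, and by $F_k\mapsto\mathbb E_kF_k$.

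For polynomials of degree at most $d$, we use
$$
\|X\|_q\le C_{d,q}\|X\|_2,\qquad
\sum_l\|D_lX\|_2^2\le d\|X\|_2^2,\qquad
\Big\|\sum_kD_kX_k\Big\|_2^2\le d\sum_k\|X_k\|_2^2. \tag{13}
$$
The first is hypercontractivity [17]. The other two hold because each basis element involves at most $d$ blocks.

A fixed finite family of tame arrays is *good* if all its members $\zeta,\zeta'$ satisfy the following conditions.

- (a) $\mathbb E_k\zeta_k=0$ for every $k$.
- (b) $\max_k\|\zeta_k\|_2^2=o(n)$.
- (c) For each $d$, $\sum_l\max_{k\ne l}\|D_l\zeta_k^{\le d}\|_2^2=o(n)$.
- (d) $\langle\zeta,\zeta'\rangle/n$ converges in $L^1$ to a constant.

Let $Z$ be a centred Gaussian vector whose covariances are the limits in (d). Let $u_i$ collect the values $(V^\top\zeta)_i$ over the family. The next two lemmas are proved in Appendix B.

**Lemma 2.** *Consider a good family and deterministic functions $\psi_i$ with $|\psi_i(0)|\le C$ and $|\psi_i(w)-\psi_i(w')|\le C(1+|w|+|w'|)|w-w'|$. Then*
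$$
\frac1n\sum_i[\psi_i(u_i)-\mathbb E\psi_i(Z)]\to0\quad\text{in }L^1.
$$
*If the $\psi_i$ are uniformly Lipschitz, then also $\mathbb E\|V(\psi_i(u_i)-\mathbb E\psi_i(Z))_i\|_\infty^2=o(n)$.*

**Lemma 3.** *Consider a single good array with $\operatorname{Var}Z>0$. Let the $f_i$ be uniformly Lipschitz and bounded at zero. Suppose that $(\mathbb Ef_i(Z))_i$ and $(\mathbb Ef_i'(Z))_i$ are uniform. Then $F=V(f_i(u_i))_i$ is tame, satisfies (b), and*
$$
\sum_l\max_k\|D_lF_k^{\le d}\|_2^2=o(n)\quad\text{for every }d.
$$
*In particular, by (12), $\sum_k\|F_k-\mathbb E_kF_k\|_2^2=o(n)$.*

### 4.2. An approximate solution

Take a regular signal $x'$, a mask $b'$ of rate $\gamma'$, and a solution of (7) for this signal and rate. Write $A',y'$ for the corresponding data. We store vectors as $n\times m$ arrays, so that $V$ acts on each class.

Block $k$ has matrices $P_k,G_k,T_k,B_k$ as in the row model. Its noise, rotated by $H^\top$, is denoted by $\xi_k$. Add an independent $z_k\sim\mathcal N(0,I_m)$ to the block variables. Start from $\zeta_k^0=v^{1/2}z_k$ and iterate
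$$
u^t=V^\top\zeta^t,\qquad F^t=Vf(x',u^t),\qquad
\zeta_k^{t+1}=T_k\,\mathbb E_kF_k^t+B_k\xi_k. \tag{14}
$$

**Lemma 4.** *In each class $\alpha$, the arrays $\zeta^0,\dots,\zeta^t$ and $(P_k\xi_k)_k$ form a good family. Each $\zeta^t$ has limiting variance $v_\alpha$. For $t\ge1$, its limiting covariance with $(P_k\xi_k)_k$ is $\sigma^2Q_\alpha$. Moreover,*
$$
\lim_{t\to\infty}\lim_{N\to\infty}\mathbb E\|u^{t+1}-u^t\|^2/N=0.
$$

*Proof.* The case $t=0$ is immediate. Suppose the claim holds up to $t$. For $Z\sim\mathcal N(0,v_\alpha)$, the function $x\mapsto\mathbb Ef_\alpha(x,Z)$ is odd, and $x\mapsto\mathbb E\,\partial_uf_\alpha(x,Z)$ has mean zero under $\pi_\alpha$. By regularity, Lemma 3 applies to $F^t$.

The matrices $T_k,B_k$ are bounded and depend only on block $k$, whereas $\mathbb E_kF_k^t$ does not depend on that block. Also $\mathbb ET_k=0$. Hence $\zeta^{t+1}$ is tame and satisfies (a)–(c).

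For two tame arrays satisfying (b), we have $n^{-1}\sum_kD_k(\zeta_k\zeta_k')\to0$ in $L^1$. Indeed, after truncation by (12), its second moment is at most $Cn^{-2}\sum_k\|\zeta_k\|_2^2\|\zeta'_k\|_2^2=o(1)$ by (13). To check (d), we may therefore replace each product by its $\mathbb E_k$-average. This average is
$$
\mathbb E_k[\zeta^{t+1}_{k\alpha}\zeta^{t'+1}_{k\alpha}]
=\sum_{\alpha'}\mathbb E[T_{\alpha\alpha'}^2]\,(\mathbb E_kF^t_{k\alpha'})(\mathbb E_kF^{t'}_{k\alpha'})+\sigma^2\mathbb E(BB^\top)_{\alpha\alpha}.
$$
After averaging over $k$, Lemma 3 removes the operators $\mathbb E_k$ on the right. Orthogonality of $V$ and Lemma 2 then give a constant limit. For $t=t'$, the limit is $v_\alpha$ by (7). The corresponding averages against $\zeta^0$ and $P_k\xi_k$ are $0$ and $\sigma^2Q_\alpha$, by (9). This completes the induction.

Let $\Delta_\alpha^t$ be the limiting mean square of $u^{t+1}-u^t$ in class $\alpha$. For centred jointly Gaussian $Z,Z'$ of equal variance, the Hermite expansion gives
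$$
\mathbb E(g(Z)-g(Z'))^2\le\mathbb Eg'(Z)^2\;\mathbb E(Z-Z')^2.
$$
Consequently,
$$
\Delta_\alpha^{t+1}\le\sum_{\alpha'}\mathbb E[T_{\alpha\alpha'}^2]\,\frac{L_{\alpha'}}{Q_{\alpha'}}\Delta_{\alpha'}^t .
$$
By $GLG=G-GPG$ and (9),
$$
\sum_\alpha\chi_\alpha^2L_\alpha\mathbb ET_{\alpha\alpha'}^2
=\mathbb E[(G-\chi)L(G-\chi)]_{\alpha'\alpha'}
\le\chi_{\alpha'}^2Q_{\alpha'}(1-Q_{\alpha'}).
$$
Thus $\sum_\alpha\chi_\alpha^2L_\alpha\Delta_\alpha^t$ contracts by the factor $1-\min_\alpha Q_\alpha$. ∎

The iteration supplies a pair from each model:
$$
x^\circ=\operatorname{ST}(Qx'+u^t)/Q,\qquad s^\circ=u^t-Q(x^\circ-x'),
$$
$$
x^*=x'+V^\top\big(G_k(\mathbb E_kF_k^t+P_k\xi_k)\big)_k,\qquad s^*=U^\top r^*,\quad r^*=y'-A'x^*.
$$
Here $s^\circ$ is a subgradient of $\lambda\|\cdot\|_1$ at $x^\circ$. The linear relations in (8), with Lemmas 3 and 4, give
$$
\lim_{t\to\infty}\limsup_{N\to\infty}\frac1N\mathbb E\big[\|x^*-x^\circ\|^2+\|s^*-s^\circ\|^2\big]=0. \tag{15}
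$$
By Lemma 2, $u^t/\sqrt v$ is asymptotically normal.

### 4.3. Passage to the exact minimizer

**Proposition 5.** *For every $\epsilon>0$ there is $\delta>0$, independent of $m$ and locally uniform in $\gamma$, with the following property. Suppose that $x'$ is regular, $\|x'\|_\infty\le K$, $\|x_0-x'\|^2\le\delta N$, and $\gamma-\delta\le\gamma'<\gamma$. Then $b$ and $b'$ can be coupled so that, for all large $t$,*
$$
\limsup_{N\to\infty}\frac1N\mathbb E\sum_j\Big[|s_j-s_j^\circ|+\min(|\hat x_j-x_j^\circ|,1)+|1_{\hat x_j\ne0}-1_{x_j^\circ\ne0}|\Big]\le\epsilon .
$$

*Proof.* Call a quantity *small* if it vanishes when $N\to\infty$, then $t\to\infty$, then $\delta\to0$, with the last limit uniform in $m$.

**Step 1: the residual.** We correct $r^*$ to an exactly feasible dual vector by a golfing scheme [15]. Write $b=b'\vee b^1\vee b^2\vee\cdots$ with independent masks, where $b^l$ has rate $\epsilon_l=2^{-l}\epsilon_0$. The total rate is $\gamma$ for some $0<\epsilon_0\le C\delta$.

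Start with $w_1=s^*-s^\circ$. Set $\rho_l=\epsilon_l^{-1}\operatorname{diag}(b^l)Uw_l$, and obtain $w_{l+1}$ by soft-thresholding $w_l-U^\top\rho_l$ at level $\epsilon_l$. Let $\delta_l=\|w_l\|/\sqrt N$.

Given the past, each entry of $w_l-U^\top\rho_l$ is a sum of independent centred variables. By (4), its fourth moment is at most $C\delta_l^4/\epsilon_l^4$. Hence
$$
\mathbb E[\delta_{l+1}^2\mid\text{past}]\le C\delta_l^4/\epsilon_l^6 .
$$
By Markov's inequality, $\delta_{l+1}\le\delta_l/16$ for all $l$, except with conditional probability at most $C\delta_1^2/\epsilon_0^6$. On this event, $\rho=\sum_l\rho_l$ satisfies
$$
\|\rho\|\le C\delta_1\sqrt N/\epsilon_0,\qquad\|w_1-U^\top\rho\|_\infty\le\epsilon_0.
$$
By (15), $\delta_1$ vanishes before we let $\epsilon_0\to0$.

The vector $\tilde r=(r^*-\rho)/(1+\epsilon_0/\lambda)$ is supported on $b$. It satisfies $\|U^\top\tilde r\|_\infty\le\lambda$ and $\|U^\top\tilde r-s^\circ\|_\infty\le2\epsilon_0$. For the data $y''=\operatorname{diag}(b)(Ux'+\xi)$, the duality gap of $(x^\circ,\tilde r)$ is
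$$
\tfrac12\|y''-Ax^\circ-\tilde r\|^2+\langle s^\circ-U^\top\tilde r,x^\circ\rangle.
$$
Divided by $N$, this is small in probability. Here we use (15) and the fact that the added rows are independent of $(x^\circ,\xi)$, so they contribute $O(\epsilon_0N)$ in expectation.

The dual objective is $1$-strongly concave, so $\tilde r$ is close to the LASSO residual for $y''$. That residual is the projection of the data onto a convex set. It therefore moves by at most $\|x_0-x'\|$ when $y''$ is replaced by $y$. Since $s$ and $s^\circ$ are bounded, we conclude that
$$
\mathbb E\big[\|r-r^*\|^2+\|s-s^\circ\|^2\big]/N\ \text{ is small}. \tag{16}
$$

**Step 2: the unobserved frequencies.** Fix a row $\kappa$. Let $\hat p_\kappa$ and $p_\kappa^*$ be the values of $(U\hat x)_\kappa$ and $(Ux^*)_\kappa$ when this row is removed from all masks. Both are independent of its masks and noise.

When the row is observed, $r_\kappa$ is a non-decreasing function of $y_\kappa$, because projections are monotone. It vanishes at $y_\kappa=\hat p_\kappa$. When $b'_\kappa=1$, the Sherman–Morrison formula in its block gives
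$$
r_\kappa^*=\frac{y'_\kappa-p_\kappa^*}{1+\theta_\kappa},\qquad0\le\theta_\kappa\le\frac1{\min_\alpha L_\alpha}\le C.
$$

Suppose that $|\hat p_\kappa-p_\kappa^*|>\eta$ and $|p_\kappa^*-(Ux_0)_\kappa|\le R$. With conditional probability at least $c(\eta,R)>0$, we have $b'_\kappa=1$ and $y_\kappa$ lies between the two predictions, at distance at least $\eta/2$ from $p_\kappa^*$. On that event $r_\kappa(y_\kappa-p^*_\kappa)\le0$, so
$$
|r_\kappa-r_\kappa^*|+|(U(x_0-x'))_\kappa|\ge c\eta.
$$
Also,
$$
(1-\gamma)\sum_\kappa\mathbb E|p_\kappa^*-(Ux_0)_\kappa|^2\le\mathbb E\|x^*-x_0\|^2\le CN.
$$
Using (16) and then letting $R\to\infty$, we see that $N^{-1}\sum_\kappa\mathbb P(|\hat p_\kappa-p_\kappa^*|>\eta)$ is small.

The rows in $b'$ are controlled directly by (16), and the added rows have small density. Thus, for $\Delta=\hat x-x^\circ$ and each $\eta>0$, the expected fraction of rows with $|(U\Delta)_\kappa|>\eta$ is small.

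**Step 3: inactivity conditional on the mask.** Let $\psi(w)=(1-2|w|/\lambda)_+$, and let $\mathcal B$ denote all the masks. We claim that for each $\beta>0$ there is $c_\beta>0$ such that, in the limit under consideration,
$$
\frac1N\sum_j\mathbb P\big(\mathbb E[\psi(s_j)\mid\mathcal B]<c_\beta\big)\le9\beta. \tag{17}
$$

Given $\mathcal B$, the variable $Y_j=(A'^\top\xi)_j$ is centred Gaussian, with variance tending to $\sigma^2\gamma'$. By Lemma 4, $(u_j^t,Y_j)$ is asymptotically Gaussian with covariance $\sigma^2Q_\alpha\ge c$. Choose $R$ so that, in this limit, $s_j^\circ=\lambda$ with probability at least $1-\beta$ given $Y_j>R$. Put $q=\mathbb P(\mathcal N(0,\sigma^2\gamma')>R)$.

By (16), the average of $\mathbb P(s_j\le0,Y_j>R)$ is eventually at most $2\beta q$. Markov's inequality gives $\mathbb P(s_j>0\mid\mathcal B)\ge q/3$, except with average probability $4\beta+o(1)$. The same holds for $s_j<0$.

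Given $\mathcal B$, $s_j$ is $1$-Lipschitz in $\xi$. With $\Phi$ the standard normal distribution function, Gaussian isoperimetry [18] gives
$$
\mathbb P(s_j\le\lambda/4\mid\mathcal B)\ge\Phi\Big(\Phi^{-1}\big(\mathbb P(s_j\le0\mid\mathcal B)\big)+\frac\lambda{4\sigma}\Big).
$$
So $\mathbb P(0<s_j\le\lambda/4\mid\mathcal B)$ is bounded below whenever both signs have probability at least $q/3$. This proves (17).

**Step 4: exclusion of errors with sparse spectrum.** We have $\|\Delta\|_1\le CN$ with high probability, since $\lambda\|\hat x\|_1\le\lambda\|x_0\|_1+\|\xi\|^2/2$. By Step 2, except with small probability, $\Delta$ is within $\eta N$ in $\ell_1$ of a vector whose transform has at most $\eta N$ non-zero entries.

Vectors of this kind with $\ell_1$ norm at most $CN$ have a deterministic $\ell_1$-net of mesh $\eta N$ and size $\exp(CN\eta\log(1/\eta))$. For a point $g$ of the net, put
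$$
\Xi_g=\frac1N\sum_j\min(|g_j|,1)\,\psi(s_j).
$$
Given $\mathcal B$, this is $C/\sqrt N$-Lipschitz in $\xi$. Gaussian concentration [18] and a union bound show that, with high probability,
$$
\Xi_g\ge\mathbb E[\Xi_g\mid\mathcal B]-C\sqrt{\eta\log(1/\eta)}\quad\text{for all }g.
$$

Take $g$ within $2\eta N$ of $\Delta$. If $\psi(s_j)>0$ and $\Delta_j\ne0$, then $\hat x_j=0\ne x_j^\circ$, so $|s_j-s_j^\circ|\ge\lambda/2$. Hence $\Xi_g$ is at most $2\eta$ plus a small quantity. With (17), we obtain in the limit
$$
\frac1N\mathbb E\sum_j\min(|\Delta_j|,1)\le9\beta+C(1+c_\beta^{-1})\sqrt{\eta\log(1/\eta)}.
$$
Let $\eta\to0$ and then $\beta\to0$.

Finally, the limiting law of $Qx'_j+u_j^t$ has bounded density. Outside a narrow neighbourhood of $\pm\lambda$, closeness of $(\hat x_j,s_j)$ to $(x_j^\circ,s_j^\circ)$ forces the two support indicators to agree. ∎

### 4.4. Proofs of Theorems 1 and 2

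For Theorem 1, apply Proposition 5 with $x'=x_0$ and $\gamma'\uparrow\gamma$. By Lemma 1, a subsequence of the corresponding solutions converges to a solution of (7) at rate $\gamma$. The proposition gives decoupling with this solution, and convergence of the active fractions.

For uniqueness, take two solutions at rate $\gamma$. By Proposition 5, both approximate the LASSO at rates decreasing to $\gamma$. Their column models therefore have the same joint law of $(x,e,s)$. Given $x$, the density of $s$ on $(-\lambda,\lambda)$ determines $v_\alpha$ and $Q_\alpha x$. The law of $e$ then determines $Q_\alpha$. ∎

Theorem 2 needs the following consequence of arithmetic regularity [16], proved in Appendix C.

**Lemma 6.** *Let $U$ be the Walsh–Hadamard matrix, let $x_0$ be balanced, and let $\delta>0$. Every subsequence has a further subsequence on which, after a change of basis, $\|x_0-x'\|^2\le\delta N$ for a regular signal $x'$. This signal has a fixed number of classes and takes finitely many values in $[-K,K]$.*

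Minimize the left side of (5) over all deterministic $Q_j,v_j\in[c,C]$. By Lemma 6 and Proposition 5, for every $\epsilon>0$, every subsequence has a further subsequence on which this minimum is eventually at most $C\epsilon$. Hence it tends to zero, which proves Theorem 2. ∎

### 4.5. Proof of Theorem 3

We again pass to subsequences and use Lemma 6 and Proposition 5. The symbol $\approx$ denotes equality up to an error that vanishes as $N\to\infty$ and then $\epsilon,\delta\to0$, with the last limit uniform in $m$. For vectors indexed by classes, the error is measured in mean square.

Take the expected trace of $P(L+P)G=P$ and use (9). This gives
$$
\overline{Q(1-\varrho)}=\gamma'-\bar\varrho.
$$
Thus $Q_*=(\gamma'-\bar\varrho)/(1-\bar\varrho)$ lies in $[c,1]$, and $\hat Q\approx Q_*$. Likewise $\hat v\approx v_*$ for a deterministic $v_*\in[c,C]$.

Apply the second assertion of Lemma 2 to Lipschitz approximations of the support indicator. Regularity of $x'$ and Proposition 5 then give
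$$
\frac{\|U(1_S-\hat\varrho)\|_\infty}{\sqrt N}\approx\max_{a\ne0}|H_0^\top\varrho H_a|, \tag{18}
$$
where $H_0$ is the constant row and an empty maximum is zero.

**Necessity.** Suppose that $\hat z$ is asymptotically normal. Fix a class and a value of $x'$. In the column model, $\hat z_j$ is an increasing piecewise linear function of a standard Gaussian variable, and its two slopes have ratio $Q_*/Q_\alpha$. Its law is standard normal only if this function is the identity. All parameters range over a compact set, so (5) implies $Q\approx Q_*$.

Let $\theta$ be $H_0^\top GH_0$ evaluated with $b_0=0$. Then $H_0^\top GH_0=\theta/(1+b_0\theta)$. By symmetry among the rows,
$$
\bar\varrho=\gamma'\,\mathbb E\frac\theta{1+\theta},\qquad
\bar\chi=\bar\varrho+(1-\gamma')\,\mathbb E\theta.
$$
Substituting $\bar\chi\approx\bar\varrho/Q_*$ gives
$$
\mathbb E\frac\theta{1+\theta}\approx\frac{\mathbb E\theta}{1+\mathbb E\theta}.
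$$
Since $0\le\theta\le C$, strict concavity implies $\operatorname{Var}\theta\approx0$.

For $a\ne0$, let $G'$ be $G$ with $b_0=b_a=0$, and put $g=H_0^\top G'H_a$. Switching $b_a$ changes $\theta$ by $g^2/(1+H_a^\top G'H_a)$. Hence $\mathbb Eg^4\le C\operatorname{Var}\theta$. Two applications of the Sherman–Morrison formula give $|H_0^\top GH_a|\le|g|$. Therefore $H_0^\top\chi H_a\approx0$ uniformly in $a\ne0$. Since $\varrho\approx Q_*\chi$, equation (18) proves (11).

**Sufficiency.** Suppose that (11) holds. For fixed $m$, all class averages of $1_S$ agree asymptotically, so $\varrho\approx\bar\varrho$.

Consider $\Psi(\ell)=\mathbb E\log\det(e^\ell+P)$ for diagonal $\ell$. At $L=e^\ell$, its gradient is $L\,\mathbb EG$. This equals $1-\varrho$ at our solution, and $1-\bar\varrho$ at the scalar matrix $L_*=(\gamma'-\bar\varrho)/\bar\varrho$. With $\Pi=L^{1/2}GL^{1/2}$, the Hessian in a diagonal direction $w$ is
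$$
\mathbb E\operatorname{tr}(w^2\Pi-w\Pi w\Pi)\ge\mathbb E\operatorname{tr}\big(w^2(\Pi-\Pi^2)\big)
=\sum_\alpha w_\alpha^2L_\alpha\mathbb E(GPG)_{\alpha\alpha}\ge c\sum_\alpha w_\alpha^2. \tag{19}
$$
The last inequality follows from (9) and (A.1) whenever the entries of $L$ are bounded above and away from zero. It follows that $L\approx L_*$, and hence $Q\approx Q_*$.

By the resolvent identity, $T$ and $B$ are close, in normalized Frobenius norm, to their values $T_*,B_*$ at $L_*$. The matrix $T_*$ is a multiple of $P-\gamma'I$, whose entries all have variance $\gamma'(1-\gamma')/m$. The matrix $B_*$ is a multiple of $P$. Thus (7) makes $v$ approximately constant, with the value given by (10) at $(\bar\varrho,\bar{\mathcal E})$. Eliminating $\bar{\mathcal E}$ as before gives $v\approx v_*$. So $\hat z$ is asymptotically normal. ∎

**Proof of the corollary.** If $\hat z$ were asymptotically normal, (11) would give $\varrho_1=\varrho_2$. The sufficiency argument would then give $Q_1=Q_2$ and $v_1=v_2$. This is impossible, because $\mathbb P(|Qx+u|>\lambda)$ increases strictly with $|x|$. ∎

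**Consistency of the procedure in section 3.3.** By (19), $\nabla\Psi$ is injective with a continuous local inverse. Theorem 1 therefore gives consistency of steps 1 and 2. In a block with $P_k=I$, the transform of $s^*$ equals $(I+L)^{-1}(L\xi_k-\mathbb E_kF_k^t)$. The averaging argument of Lemma 4 shows that its mean square over such blocks tends to $(\sigma^2L_\alpha^2+\mathcal E_\alpha)/(1+L_\alpha)^2$. The blocks completed by the added masks are selected independently of $s^*$ and have small density. With (16) and $\gamma'\uparrow\gamma$, this proves consistency of steps 3 and 4. ∎

## 5. Summary

We determined the limiting law of the LASSO for fixed balanced signals under random Walsh–Hadamard sampling. Decoupling holds for every support, but the Onsager coefficient and the variance depend on the site. The scalar recipe of [1] is valid exactly when the estimated support has no large non-constant Fourier coefficient. For the DCT, we proved that recipe for deterministic regular signals.

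The results are asymptotic and assume bounded signals and independent row selection. They do not cover non-regular signals for the DCT, or signals with a dominant frequency. The corrected intervals of section 3.3 require the classes to be known, and learning them from the data remains open.

## Appendix A. Solution of the Self-Consistent Equations

**A bound on $Q$.** For positive diagonal $L$, put $\chi=\mathbb EG$ and $Q=\chi^{-1}-L$. Then
$$
\frac\gamma{1+\overline{1/L}}\le Q_\alpha\le\gamma. \tag{A.1}
$$
The upper bound follows from operator convexity of the inverse.

For the lower bound, write $G=L^{-1}-L^{-1}RL^{-1}$ with $R=P(I+PL^{-1}P)^{-1}P$. This gives $1/Q_\alpha=1/\mathbb ER_{\alpha\alpha}-1/L_\alpha$. For every real $w$,
$$
R_{\alpha\alpha}\ge2wP_{\alpha\alpha}-w^2(P+PL^{-1}P)_{\alpha\alpha}.
$$
Moreover, $\mathbb E(PL^{-1}P)_{\alpha\alpha}=\gamma^2/L_\alpha+\gamma(1-\gamma)\overline{1/L}$. Taking expectations and optimizing over $w$ proves (A.1).

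**A regularized solution.** For $0<\mu\le1$, modify the column model by setting $e=X-x$ with $X=\operatorname{ST}(h)/(Q+\mu)$. Given $(L,v)$, compute $\chi,Q$ as above, and then $\varrho$ and $\mathcal E=\mathbb E(e/\chi-u)^2$. Map $L$ to $(Q+\mu)/\varrho-Q$. Map $v$ to the right side of its equation in (7), capped at $v_{\max}$.

The new $L$ is at least $\mu$. By (9), the uncapped variance is at least $\sigma^2Q^2$, which (A.1) bounds below in terms of $\mu$. A lower bound on $v$ bounds $\varrho$ below, and hence bounds the new $L$ above. The map therefore preserves a compact box, and Brouwer's theorem gives a fixed point.

At the fixed point, (8) holds. In either model,
$$
\mathbb E[se]=\chi^2(L\,\mathbb Eu^2-Q\mathcal E)
$$
in each class. The column value is at most the row value, because of the cap. In the row model, $s^\top e=e^\top P(\xi-e)\le\|\xi\|^2/4$. In the column model, $se\ge\lambda|X|-\lambda K-\mu K^2/4$. Hence
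$$
\overline{\mathbb E|X|}\le C. \tag{A.2}
$$
This gives $v_\alpha\le Cm^2$, so the cap is inactive when $v_{\max}$ is large.

**Bounds independent of $\mu$ and $m$.** The following argument also applies to any solution with $\mu=0$. Put $\tau=\lambda/\sqrt{v_\alpha}$. Since $|Q_\alpha x|/\sqrt{v_\alpha}\le K/\sigma$, elementary Gaussian estimates give
$$
1-\varrho_\alpha\ge\frac{c\tau}{1+\tau},\qquad
\varrho_\alpha\le Ce^{-\tau^2/4},\qquad
\mathbb E(|h|-\lambda)_+\ge\frac{c\varrho_\alpha}{\tau(1+\tau)}.
$$
Also $1/L_\alpha\le\varrho_\alpha/[(Q_\alpha+\mu)(1-\varrho_\alpha)]$.

Let $q=\min_\alpha Q_\alpha$. If $\tau^2\le1+4\log(1/q)$, these estimates give $1/L_\alpha\le C(1+\log(1/q))\,\mathbb E|X|$. Otherwise $\varrho_\alpha\le Cq$, and $1/L_\alpha\le C$. By (A.1) and (A.2),
$$
1/q\le C(1+\log(1/q)).
$$
Thus $q\ge c$. It follows that $v_\alpha,\varrho_\alpha\ge c$, that $c\le\chi_\alpha\le C$, and that $c/(1+\sqrt{v_\alpha})\le L_\alpha\le C$. For fixed $m$, we can now let $\mu\to0$ along a subsequence and obtain a solution of (7).

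For any solution of (7),
$$
f_\alpha=\frac{1-\varrho_\alpha}{\varrho_\alpha}(u-s)-s,\qquad |s|\le\lambda,\qquad(1-\varrho_\alpha)\sqrt{v_\alpha}\le C.
$$
So $\mathcal E_\alpha\le C$. Finally, (7) and $G^2\preceq G/\min L$ give
$$
\max_\alpha v_\alpha\le C\max_\alpha\mathbb E(G^2)_{\alpha\alpha}\le\frac C{\min L}\le C\Big(1+\sqrt{\max_\alpha v_\alpha}\Big).
$$
This bounds $v$ above and $L$ below, and proves Lemma 1. ∎

## Appendix B. Integration by Parts

Let $\zeta$ and $F$ be tame arrays of polynomials of bounded degree. Assume that $\zeta$ satisfies (a) and (c), and that $F$ satisfies (b). For any map $\nu:\{1,\dots,n\}\to\{1,\dots,n\}$, put
$$
u=V^\top\zeta,\qquad g_l=D_lF_{\nu(l)},\qquad W_i=\sum_lV_{\nu(l)i}\,g_l .
$$
Let $Y$ be a fixed-length vector of polynomials with bounded degrees and second moments. Let $\phi_i(u,y)$ have uniformly bounded first and second derivatives, and set $M=V\operatorname{diag}(\partial_u\phi_i(u_i,Y))V^\top$. We claim that
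$$
\frac1n\sum_i\mathbb E[W_i\phi_i(u_i,Y)]=\frac1n\sum_k\mathbb E[M_{\nu(k)k}\,g_k\zeta_k]+o(1). \tag{B.1}
$$

*Proof.* By (4) and (13), $\sum_l\|g_l\|_2^2=O(n)$ and $\|u_i\|_2=O(1)$. Since $\mathbb E_lg_l=0$, we may subtract $\phi_i(\mathbb E_lu_i,\mathbb E_lY)$ in the $l$-th term of $\mathbb E[W_i\phi_i]$. Define $\mathcal L_iX=\sum_lV_{\nu(l)i}\,g_lD_lX$. Taylor's formula gives
$$
\mathbb E[W_i\phi_i]=\mathbb E[\partial_u\phi_i\,\mathcal L_iu_i+\nabla_y\phi_i\cdot\mathcal L_iY]+o(1),
$$
because (13) bounds the remainder by $Cn^{-1/2}\max_l\|g_l\|_2$.

For polynomials $X_l$ of bounded degree, orthogonality of $V$, Cauchy–Schwarz and (13) give
$$
\sum_i\Big\|\sum_lV_{\nu(l)i}\,g_lX_l\Big\|_2^2
=\sum_k\Big\|\sum_{\nu(l)=k}g_lX_l\Big\|_2^2
\le C\max_k\|F_k\|_2^2\sum_l\|X_l\|_2^2. \tag{B.2}
$$
The same bound holds after applying any one operator $\mathbb E_k$ to all the $g_l$. In particular, $\mathcal L_iY$ vanishes in mean square averaged over $i$.

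In $\mathcal L_iu_i=\sum_{k,l}V_{ki}V_{\nu(l)i}\,g_lD_l\zeta_k$, split $g_l=\mathbb E_kg_l+D_kg_l$. In the first part, the $k$-th summand has $\mathbb E_k$-mean zero. By (13) and (B.2), its mean square averaged over $i$ is at most
$$
Cn^{-2}\max_k\|F_k\|_2^2\sum_{k,l}\|D_l\zeta_k\|_2^2=o(1).
$$
The second part contributes $n^{-1}\sum_{k,l}\mathbb E[M_{\nu(l)k}\,D_kg_l\,D_l\zeta_k]$. The rows of $M$ have bounded Euclidean norm. By (13) and (c), the terms with $k\ne l$ therefore total at most
$$
\frac Cn\sum_l\|g_l\|_2\max_{k\ne l}\|D_l\zeta_k\|_2=o(1).
$$
The diagonal terms give (B.1). ∎

**Proof of Lemma 2.** Let $\zeta$ be a linear combination of the family, with limiting variance $v$ and field $u=V^\top\zeta$. Let $Y_{i'}$ collect all the fields at site $i'$. Truncate everything at degree $d$, and apply (B.1) with $F=\zeta$ and $\nu(k)=k$. Its right side is
$$
\frac1n\sum_i\mathbb E\Big[\partial_u\phi_i\sum_kV_{ki}^2\zeta_k^2\Big].
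$$
By (4), replacing $V_{ki}^2$ with $1/n$ costs at most $Cn^{-1}(\sum_k\mathbb E\zeta_k^4)^{1/2}$. This is $o(1)$ by (b) and (13).

Choose exponential test functions with arbitrary phases. Use (d), and remove the truncation by (12). We obtain
$$
\frac1{n^2}\sum_{i,i'}\Big|\mathbb E\big[(u_i-\mathrm iv\tau)\,e^{\mathrm i\tau u_i+\mathrm iw\cdot Y_{i'}}\big]\Big|\to0
$$
for all $\tau$ and $w$. This is the differential equation of a Gaussian characteristic function. Integrating in $\tau$ shows that, for all but $o(n^2)$ pairs, the fields at the two sites are asymptotically independent copies of $Z$.

The first assertion follows for bounded Lipschitz functions by computing the variance. It extends to functions of quadratic growth because second moments converge, by (d).

For the second assertion, let $X=V(\psi_i(u_i)-\mathbb E\psi_i(Z))_i$. Apply the first assertion with the bounded weights $\sqrt nV_{ki}$. With the uniform integrability supplied by (d), this gives $\max_k\|X_k\|_2^2=o(n)$. Since $X$ is tame, (13) gives $\sum_k\mathbb E(X_k^{\le d})^4=o(n^2)$. Now use (12) and let $d\to\infty$. ∎

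**Proof of Lemma 3.** Tameness is immediate, and (b) follows from Lemma 2. Fix $d$, let $\nu(l)$ attain the maximum in the statement, and form $g$ and $W$ from $F^{\le d}$. Then
$$
\sum_l\|g_l\|_2^2=\sum_i\mathbb E[W_if_i(u_i)],\qquad\mathbb E\|W\|^2\le C_dn.
$$
Replace $f_i$ by its mollification $\phi_i$ at scale $\eta$, and $\zeta$ by $\zeta^{\le d'}$. The first expression, divided by $n$, changes by at most $C_d(\eta+d'^{-1/2})$.

Now apply (B.1). By Hölder's inequality, with $\zeta_k$ in $L^2$ and $g_k$ in $L^4$, its right side is at most
$$
C_d\max_{k,l}\|M_{kl}\|_4+o(1),
$$
where $C_d$ does not depend on $d'$.

Let $n\to\infty$, then $d'\to\infty$, then $\eta\to0$. The entries of $M$ are bounded. By Lemma 2, they can be replaced in $L^4$, uniformly in $(k,l)$, by those of $V\operatorname{diag}(\mathbb Ef_i'(Z))V^\top$. These tend to zero by (4). ∎

## Appendix C. Approximation by Regular Signals

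We use the energy increment argument of [16]. Take a symmetric grid of mesh $\eta$ in $[-K,K]$. Let $p(j)$ be the probability vector that rounds $x_{0j}$ to the adjacent grid points by linear interpolation. Norms below are averaged over $j$.

We construct increasing subgroups $\Gamma_t$ of frequencies, starting from $\{0\}$. The classes of $\Gamma_t$ are the cosets of its annihilator, and $p_t$ is the average of $p$ on each class. For each class and each component of $p-p_t$, choose a frequency with the largest normalized Fourier coefficient on that class. Adjoin all these frequencies to form $\Gamma_{t+1}$.

The size of $\Gamma_t$ is bounded in terms of $t$ and $\eta$. The mean square, over classes, of the largest coefficients is at most
$$
\|p_{t+1}-p_t\|^2=\|p_{t+1}\|^2-\|p_t\|^2 .
$$
Pass to a subsequence on which all sizes and class averages converge. The energies $\|p_t\|^2$ increase with $t$ and are at most one. Hence there are a fixed $t$ and a slowly growing $t_N$ such that
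$$
\|p_{t_N}-p_t\|\le\eta^2,\qquad\|p_{t_N+1}-p_{t_N}\|\to0.
$$

On each class of $\Gamma_{t_N}$, let $\mathsf M$ be the Markov kernel of a maximal coupling from $p_{t_N}$ to $p_t$. Independently at each site, draw a grid point from $p(j)$ and apply $\mathsf M$ to obtain $x'_j$. The kernel changes an expected fraction $O(\eta^{3/2})$ of the sites. Thus $\|x_0-x'\|^2\le\delta N$ with high probability when $\eta$ is small.

The law of $x'_j$ differs from $p_t(j)$ by $(p(j)-p_{t_N}(j))\mathsf M$. Each component of this difference is uniform, because $\mathsf M$ is constant on each class and the largest classwise coefficients vanish on average. The sampling fluctuations are uniform with high probability, by Hoeffding's inequality and a union bound. We may therefore fix a realization for which the indicator of each grid value, minus the corresponding component of $p_t$, is uniform.

Since $m=|\Gamma_t|$ is fixed, this uniformity also holds within each class. Finally, the components of $p$ at opposite grid points differ by an odd continuous function of $x_0$. Balance makes the limiting class laws symmetric. Hence $x'$ is regular, which proves Lemma 6. ∎
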